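# Cost of quantum entanglement with vanishing error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entanglement cost of a state is the rate at which Bell pairs are consumed in preparing many copies of it. Under operations that completely preserve positivity of the partial transpose (PPT), the zero-error cost is additive and is given by a semidefinite program. Here we treat the standard PPT cost, in which the error only has to vanish asymptotically, for all finite-dimensional states. We first express it, without regularization, as a convex optimization over plurisubharmonic functions of a single-copy matrix. We then prove that it is computable: in each fixed dimension, a semidefinite program of size polynomial in $1/\varepsilon$ determines it within $\varepsilon$. Finally, we show that it violates additivity by the largest possible factor. For every $k$ there are $k$ entangled states, of large dimension, whose joint cost exceeds the cost of any one of them by an arbitrarily small fraction.

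*Introduction.*—How much pure entanglement does it take to make a mixed state? This question defines the entanglement cost [1]. Under local operations and classical communication (LOCC), the answer is the regularized entanglement of formation [2], a limit over ever larger systems. Rains [3] introduced the larger class of PPT operations, which turns each finite instance of such a problem into a semidefinite program (SDP). The limit over the number of copies remains.

For exact preparation, this limit is now understood. After the work of Audenaert, Plenio, and Eisert [4], Wang and Wilde [5] showed that an SDP, the $\kappa$-entanglement, governs the one-shot cost. They sought an operational measure that is both additive and computable. The $\kappa$-entanglement turned out not to be additive, but Lami, Mele, and Regula [6] proved that its regularization is additive and efficiently computable. Mele, Sen, and Lami [7] then reduced the regularization to one SDP.

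The standard definition of the cost, however, allows an error that tends to zero. This version reduces to the entropy of entanglement on pure states, and it bounds the standard LOCC cost from below. Several computable lower bounds on it are available [8–11], and Parentin and Ganardi [12] recently obtained a regularized formula involving only marginals. To our knowledge, three questions have remained open (see also [13]):

1. Does the cost have a formula without regularization?
2. Can it be computed to a guaranteed accuracy?
3. Is it additive, as the exact cost is?

In this paper, we answer the first two questions positively and the third negatively. Our formula involves one copy of the state, but it optimizes over an infinite-dimensional set of functions. We do not claim that our algorithm is efficient in the dimension. All proofs are in the Supplemental Material.

Let us fix notation. All systems are finite dimensional, $d$ is the total dimension of $AB$, and costs are in nats. We write $\Gamma$ for the partial transpose and $\|\cdot\|$ for the operator norm. For Hermitian $Y$, define the norm
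$$\kappa(Y):=\min\{\operatorname{Tr}S:\ S\ge0,\ -S^\Gamma\le Y^\Gamma\le S^\Gamma\}.$$
The least Schmidt rank of a maximally entangled state from which a PPT channel prepares $\omega$ lies between $\kappa(\omega)-1$ and $\kappa(\omega)+2$ [5, Proposition 2]. The errata to [5] do not affect this bound. The PPT entanglement cost is therefore
$$E_C(\rho)=\inf\Big\{\limsup_{n\to\infty}\tfrac1n\ln\kappa(\omega_n):\ \|\omega_n-\rho^{\otimes n}\|_1\to0\Big\},\tag{1}$$
where the $\omega_n$ are states. We also use the marginal bound [12, Lemma 2]: if $\omega$ is a state of $n$ copies with average one-copy marginal $\bar\omega$, then
$$E_C(\bar\omega)\le\tfrac1n\ln\kappa(\omega).\tag{2}$$
It is stated there for permutation-invariant $\omega$, which suffices because symmetrization does not increase $\kappa$.

*$\kappa$-entanglement of many copies.*—To an operator $Y$ on $n$ copies we associate the polynomial
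$$p_Y(W):=\operatorname{Tr}[Y\,W^{\otimes n}]$$
in a complex $d\times d$ matrix $W$. Using the chains of [6], let $\mathcal S$ be the set of $S_0\ge0$ that begin an infinite sequence with
$$-S_i\le S_{i-1}^\Gamma\le S_i,\qquad \operatorname{Tr}S_i\le1\qquad(i\ge1).\tag{3}$$
Define the norm
$$\|W\|_\chi:=\max_{S,T\in\mathcal S}\|S^{1/2}W^\Gamma T^{1/2}\|_1 .$$
Up to a polynomial factor, tensor-power witnesses determine $\kappa$.

**Proposition 1.** *Let $Y$ be a Hermitian operator on $n$ copies, and set $\mu(Y):=\max_{\|W\|_\chi\le1}|p_Y(W)|$. Then $\mu(Y)\le\kappa(Y)$. If $Y$ is permutation invariant, then also*
$$\kappa(Y)\le e^d(n+1)^{d^2}\mu(Y).$$

*Entanglement potentials.*—The main difficulty is to express the positivity of $Y$ in terms of $\frac1n\ln|p_Y|$. Write $W\prec(P,Q)$ when $\begin{pmatrix}P&W\\W^\dagger&Q\end{pmatrix}\ge0$. Recall that a function with values in $[-\infty,\infty)$ is plurisubharmonic if it is upper semicontinuous and subharmonic on every complex line.

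**Definition 1.** A *potential* is a plurisubharmonic function $u$ on the complex $d\times d$ matrices such that $u(zW)=u(W)+\ln|z|$ for $z\in\mathbb C$, $u(W^\dagger)=u(W)$, and
$$2u(W)\le u(P)+u(Q)\quad\text{whenever }W\prec(P,Q).\tag{4}$$

If $Y\ge0$, then $\frac1n\ln|p_Y|$ is a potential, and (4) is the Cauchy–Schwarz inequality. Our main technical result is an approximate converse.

**Proposition 2.** *There is a constant $C$, computable from $d$, with the following property. Let $u$ be a potential with $u(I)=0$ and $u\le R+\ln\|\cdot\|_\chi$, where $0\le R\le\ln d$. For $0<\eta\le1/4$ and $n\ge\eta^{-C}$, there is a permutation-invariant $Y\ge0$ on $n$ copies with*
$$\operatorname{Tr}Y\le e^{C\eta n},\qquad \mu(Y)\le e^{n(R+C\eta)},\qquad p_Y(P)\ge\tfrac12e^{nu(P)}\ \text{ for all }P\ge0.$$

The required number of copies does not depend on $u$. Thus a protocol of any block length can be replaced by one of controlled length.

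The idea that a Cauchy–Schwarz inequality forces positivity at high degree is due to Catlin and D'Angelo [14]. Bergweiler and Eremenko [15] proved a one-variable analogue of Proposition 2 for polynomials with positive coefficients. We construct $Y$ by the $\bar\partial$ method of Hörmander and Wermer [16,17].

*Entanglement cost with vanishing error.*—The two propositions lead to the following formula.

**Theorem 1.** *For every finite-dimensional bipartite state $\rho$, the cost $E_C(\rho)$ is the least $R$ for which some potential $u$ satisfies*
$$u(I)=0,\qquad u(P)\ge\operatorname{Tr}[\rho\ln P]\ \ \forall P>0,\qquad u(W)\le R+\ln\|W\|_\chi\ \ \forall W.\tag{5}$$

The constraints are convex in $(u,R)$. By Proposition 1, the particular choice $u(W)=\ln|\operatorname{Tr}\rho W|$ gives the exact cost. Allowing a vanishing error therefore amounts to optimizing over the potential.

To compute the cost, consider the logarithm of an SDP value,
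$$E_{n,\delta}(\rho):=\tfrac1n\ln\min\{\kappa(\omega):\ \omega\text{ a state of $n$ copies},\ \|\bar\omega-\rho\|_1\le\delta\}.$$
Programs of this kind converge to $E_C$ by [12]. We bound how many copies they need.

**Theorem 2.** *There is a constant $C$, computable from $d$, such that for all states $\rho$ of dimension $d$, all $0<\delta\le1/2$, and all $n\ge\delta^{-C}$,*
$$E_C(\rho)-C\delta^{1/6}\le E_{n,\delta}(\rho)\le E_C(\rho)+C\delta.$$

Hence an algorithm computes $E_C(\rho)$ to any accuracy $\varepsilon$ for any state with rational entries. For fixed $d$, the usual reduction by permutation symmetry (see [11]) makes the size of the SDP polynomial in $1/\varepsilon$.

*No additivity.*—Preparing several states jointly costs at least as much as preparing the most expensive one, and at most the sum of their costs. For exact preparation, the sum is always the answer [6]. With vanishing error, the other extreme can be approached.

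**Theorem 3.** *For every $k\ge2$ and $\varepsilon>0$, there are finite-dimensional bipartite states $\rho_1,\dots,\rho_k$ such that*
$$1\le E_C(\rho_1\otimes\cdots\otimes\rho_k)\le(1+\varepsilon)\min_jE_C(\rho_j).$$

Unlike the nonadditivity of the $\kappa$-entanglement, this concerns a quantity that is already regularized. The mechanism is as follows. Each $\rho_j$ is close to a cheap Hermitian operator, and almost all of its cost goes into a tiny correction that restores positivity. Each $\rho_j$ is also dominated by a separable operator of large trace. When one state needs its correction, the preceding states can be replaced by their separable majorants. The correction is so small that this adds negligible error, and no two corrections are ever paid for together.

**Corollary 1.** *Let $f_1,\dots,f_l$ be nonnegative lower bounds on $E_C$, each superadditive on tensor products. Then there is no $c>0$ such that $\max_if_i\ge c\,E_C$ in all dimensions.*

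Indeed, the states of Theorem 3 satisfy $\sum_j\sum_if_i(\rho_j)\le l(1+\varepsilon)\min_jE_C(\rho_j)$, and $k$ is arbitrary. The corollary applies, for example, to the bound of Wang and Duan [8], the tempered negativity [9], and the regularized Rains bound taken together.

*Conclusions.*—We have given a single-copy variational formula for the PPT entanglement cost with vanishing error, and we have proved that this cost is computable. The additivity sought in [5] fails in this setting, even up to constant factors. It remains open whether $E_C$ can be computed in time polynomial in $d$, and in how small a dimension additivity fails.

---

# Supplemental Material

In Sections I–IV, the letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. They come from explicit estimates and are computable from $d$. We set $m:=d^2-1$.

We use some standard facts about the relation $W\prec(P,Q)$. It holds exactly when $W=P^{1/2}UQ^{1/2}$ with $\|U\|\le1$, and it implies $\|W\|_1^2\le\operatorname{Tr}P\operatorname{Tr}Q$. It is preserved by sums, tensor products, completely positive maps, and the rescaling $(P,Q)\mapsto(sP,Q/s)$. For Hermitian $X$, the relation $X\prec(P,P)$ means $\pm X\le P$, so such inequalities can be tensored. Finally,
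$$W\prec(P,Q),\quad\|W'-W\|\le r\quad\Longrightarrow\quad W'\prec(P+rI,\,Q+rI).\tag{S1}$$

## I. Tensor-power witnesses determine the $\kappa$-entanglement

The set $\mathcal S$ is compact and convex, and it contains $I/d$. Traces are nondecreasing along (3), so its elements have trace at most one. Hence
$$\|W\|/d\le\|W^\Gamma\|_1/d\le\|W\|_\chi\le\|W^\Gamma\|.\tag{S2}$$
For the pairing $\operatorname{Tr}[XW]$, the unit ball dual to $\|\cdot\|_\chi$ is the compact, convex, balanced set
$$\mathcal B:=\{X:\ X^\Gamma\prec(S,T)\text{ for some }S,T\in\mathcal S\}.$$

### A. Lower bound in Proposition 1

For $M\ge0$, let $h(M):=\max_{S\in\mathcal S}\operatorname{Tr}MS$. Let $h_p(M)$ be the same maximum with the chain (3) stopped at $i=p$. By compactness, $h_p(M)\downarrow h(M)$. The truncated SDP is strictly feasible, so duality gives operators with
$$M\le M_0,\qquad\pm M_{i-1}^\Gamma\le M_i,\qquad M_p=h_p(M)I.$$
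If $S$ acts on $n$ copies and $S,S^\Gamma\ge0$, then
$$\operatorname{Tr}SM^{\otimes n}\le\operatorname{Tr}SM_0^{\otimes n}\le\operatorname{Tr}S^\Gamma M_1^{\otimes n}\le\cdots\le h_p(M)^n\operatorname{Tr}S.\tag{S3}$$
Letting $p\to\infty$, we may replace $h_p$ by $h$.

The SDP for the trace norm gives
$$\|S^{1/2}W^\Gamma T^{1/2}\|_1=\inf\{\tfrac12(\operatorname{Tr}SM+\operatorname{Tr}TM'):\ W^\Gamma\prec(M,M')\}.$$
Suppose that $\|W\|_\chi<1$. By the minimax theorem and rescaling, $W^\Gamma\prec(M,M')$ for some $M,M'$ with $h(M),h(M')\le1$.

Let $S$ be optimal for $\kappa(Y)$, so that $S,S^\Gamma\ge0$. Take the trace of the product of the positive block matrices expressing $e^{i\theta}Y^\Gamma\prec(S^\Gamma,S^\Gamma)$ and $(W^\Gamma)^{\otimes n}\prec(M^{\otimes n},M'^{\otimes n})$. Optimizing $\theta$ and using (S3), we obtain
$$2|p_Y(W)|\le\operatorname{Tr}S^\Gamma(M^{\otimes n}+M'^{\otimes n})\le2\kappa(Y).\qquad\blacksquare$$

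### B. Upper bound in Proposition 1

Let $S\in\mathcal S$ have chain $(S_i)$. Some $l<n$ satisfies $\operatorname{Tr}S_{l+1}-\operatorname{Tr}S_l\le1/n$. Since $S_{l+1}-S_l^\Gamma\ge0$ and $S_{l+1}\ge0$, it follows that $S_l^\Gamma\ge-I/n$. Replace $S_l$ by $S_l+I/n$, which is PPT and has trace at most $1+d/n$.

Put $Y_i:=\Gamma^i(S_i^{\otimes n})$ and $\tilde S:=\sum_{i=0}^lY_i$. The operator $Y_{i-1}+Y_i$ is positive for even $i$, and it has positive partial transpose for odd $i$. The last term $Y_l$ has both properties. Pairing the terms in the two possible ways gives
$$\tilde S\ge S^{\otimes n},\qquad\tilde S^\Gamma\ge0,\qquad\operatorname{Tr}\tilde S\le ne^d.$$
If $X^\Gamma\prec(S,T)$, then $(\tilde S+\tilde T)^\Gamma/2$ is feasible in the definition of $\kappa$ for the Hermitian part of $e^{i\theta}X^{\otimes n}$. Thus
$$\kappa\big(\operatorname{Re}(e^{i\theta}X^{\otimes n})\big)\le ne^d\qquad(X\in\mathcal B).\tag{S4}$$

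It remains to expand $Y$ in tensor powers (compare [19]). Let $\mathcal N$ be a norm on the $(m+1)$-dimensional matrix space, smooth away from zero. Leray's formula for convex domains [18, Ch. IV, §3] states that, for polynomials $p$ and $\mathcal N(W)<1$,
$$p(W)=\int_{\mathcal N(\zeta)=1}\frac{p(\zeta)\,d\nu(\zeta)}{(1-\operatorname{Tr}X_\zeta W)^{m+1}}.$$
Here $X_\zeta$ is the supporting functional at $\zeta$, which has dual norm one. The measure $\nu$ is a multiple of $\partial r\wedge(\bar\partial\partial r)^m$ with $r=\mathcal N^2$. It has constant sign by convexity, and taking $p=1$, $W=0$ shows that it is a probability measure.

A permutation-invariant $Y$ is determined by $p_Y$. Comparing terms of degree $n$ therefore gives
$$Y=\binom{n+m}{m}\int p_Y(\zeta)\,X_\zeta^{\otimes n}\,d\nu(\zeta).$$
Take Hermitian parts, apply (S4), and let $\mathcal N$ approach $\|\cdot\|_\chi$. Since $\binom{n+m}m\le(n+1)^m$, the bound follows. $\blacksquare$

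## II. Potentials are realized by positive operators

We now prove Proposition 2. By (4), a potential is monotone on positive matrices and satisfies $u(W)\le u(I)+\ln\|W\|$. Potentials are preserved by maxima, averages, and composition with completely positive maps.

By (S2), we may replace $u$ by $\max\{u,\ln(\|W\|/d)\}$. Thus we assume
$$\ln\|W\|-\ln d\le u(W)\le\ln\|W\|.$$
In this section, $|\cdot|$ applied to a matrix is the Hilbert–Schmidt norm. The symbol $\Lambda$ denotes a bound of the form $\eta^{-C}$ that may change from line to line. The number $n$ exceeds a sufficiently high power of $1/\eta$, chosen last.

We work on $\mathbb A:=\{W:\operatorname{Tr}W=1\}\cong\mathbb C^m$. Write $W=x+iy$ with $x,y$ Hermitian, and let $\mathcal D\subset\mathbb A$ be the set of states.

### A. Smoothing

Let $\xi_1,\xi_2$ be independent random states with a fixed smooth density. Define the potential
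$$v(W):=\mathbb E\,u\big(W+\eta(\xi_1+\xi_2)\operatorname{Tr}W\big).$$
By monotonicity, $v\ge u$ on positive matrices. On $\mathbb A$, the function $v$ is a convolution in $x$ of a locally bounded function. On bounded sets, its $x$-derivatives of any fixed order are therefore at most $\Lambda$.

Let $\phi$ be the restriction of $v$ to the Hermitian part of $\mathbb A$. We claim that, for bounded $x$ and $|y|\le1/2$,
$$v(x+iy)\ge\phi(x)-\tfrac12\phi''(x)[y,y]-\Lambda|y|^3.\tag{S5}$$

We use the following observation. If $g(s+it)$ is subharmonic on an open rectangle centered at zero and $\partial_s^2g\le a$, then $g(it)+at^2/2$ is convex in $t$. Indeed, $g-a(s^2-t^2)/2$ is subharmonic and concave in $s$. Its radial mollifications are therefore convex in $t$, and they converge to it pointwise.

First apply this to $v_1(W):=\mathbb E\,u(W+\eta\xi_1)$ on the hyperplane $\operatorname{Tr}W=1+\eta$. For a traceless Hermitian unit matrix $e$, the function $v_1(x+ite)+\Lambda t^2$ is convex and bounded by $\Lambda$ on $[-2,2]$. Hence $|v_1(x+iy)-v_1(x)|\le\Lambda|y|$ for $|y|\le1$. Now $v(W)=\mathbb E\,v_1(W+\eta\xi_2)$ on $\mathbb A$. Differentiating the density of $\xi_2$ gives
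$$|\partial_e^2v(x+iy)-\partial_e^2v(x)|\le\Lambda|y|.$$

Next apply the observation to $g(z)=v(x+ze)$ with $e=y/|y|$, on the rectangle $|s|,|t|<2|y|$. We may take $a=\phi''(x)[e,e]+\Lambda|y|$. The convex function $g(it)+at^2/2$ is even, because $v(W^\dagger)=v(W)$. It is thus minimal at zero, which proves (S5).

### B. Construction of the polynomial

Put $\alpha:=1-3\eta$ and $\ell:=6m+4$. On $\mathbb A$, define
$$w:=\alpha v+\eta\ln\|W\|_1,\qquad F(x+iy):=\alpha\sum_{j=0}^{\ell}\frac{i^j}{j!}\phi^{(j)}(x)[y,\dots,y].$$
The function $w$ is plurisubharmonic. The sum for $\bar\partial F$ telescopes, so $|\bar\partial F|\le\Lambda|y|^\ell$ on bounded sets.

Let $\tau(W)\ge|y|$ be the distance from $W$ to $\mathcal D$. Write $W=AB^\dagger$ with $|A|^2=|B|^2=t=\|W\|_1$. Then $|A-B|^2=2(t-1)$, so $|W-AA^\dagger/t|\le3\sqrt{t-1}$ when $t\le2$. Hence $\ln\|W\|_1\ge c\tau^2$ for $\tau\le1$. Combining this with (S5), we find $r_0=1/\Lambda$ such that
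$$w-\operatorname{Re}F\ge c\eta\tau^2\qquad(\tau\le r_0).\tag{S6}$$

Choose a smooth cutoff $0\le\beta\le1$, invariant under $W\mapsto W^\dagger$, that equals one for $\tau\le r_0/2$, vanishes for $\tau\ge r_0$, and has $|\nabla\beta|\le\Lambda$. By (S6), the compactly supported form $g:=\bar\partial(\beta e^{nF})$ satisfies
$$|g|e^{-nw}\le\Lambda n\tau^\ell e^{-c\eta n\tau^2}\le\Lambda n^{1-\ell/2}.$$
Hörmander's theorem [16, Theorem 4.4.2], which applies to any plurisubharmonic weight and $\bar\partial$-closed form, gives $h$ with $\bar\partial h=g$ and
$$\int_{\mathbb A}\frac{|h|^2e^{-2nw}}{(1+|W-I/d|^2)^2}\le\int_{\mathbb A}|g|^2e^{-2nw}\le\Lambda n^{2-\ell}.$$
Then $p:=\beta e^{nF}-h$ is entire. By averaging $h(W)$ with $\overline{h(W^\dagger)}$, we may assume $p(W^\dagger)=\overline{p(W)}$.

The Cauchy–Pompeiu formula, averaged over discs centered at $W$, gives
$$|h(W)|\le C\Big(r^{-m}\|h\|_{L^2(B_r)}+r\sup_{B_r}|\bar\partial h|\Big),$$
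where $B_r$ is the ball of radius $r$ about $W$. Take $r=n^{-2}$ and set $\Theta(W):=\|W\|_1^2\exp(n\sup_{B_r}w)$. We obtain
$$|h|\le\Lambda n^{-m-1}\Theta,\qquad|\beta e^{nF}|\le\Theta,\qquad|p|\le2\Theta.\tag{S7}$$

For Hermitian $P$ of positive trace, let $\Phi(P):=\alpha v(P)+3\eta\ln\operatorname{Tr}P$. Then $\Phi(sP)=\Phi(P)+\ln s$, and $\Phi=F$ on $\mathcal D$.

Suppose that $W\in\mathbb A$ and $W\prec(P,Q)$ with $\operatorname{Tr}P=\operatorname{Tr}Q=t$, so that $1\le\|W\|_1\le t$. By (S1), (4), and the Lipschitz bound on $\phi$,
$$\sup_{B_r}w\le\tfrac\alpha2\big(v(P)+v(Q)\big)+\eta\ln t+\Lambda r.$$
Since $\eta n\ge2$ and $n\Lambda r\le1$, this yields
$$\Theta(W)\le3\,t^{-\eta n}\,e^{n(\Phi(P)+\Phi(Q))/2}.\tag{S8}$$

We can always choose $t=\|W\|_1$, so $p(W)=O(|W|^n)$. Hence $p$ is a polynomial of degree at most $n$. Extend it to a homogeneous polynomial of degree $n$ on all matrices. Then $p=p_Y$ for a Hermitian, permutation-invariant $Y$.

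We now check the three bounds of Proposition 2. For $P\in\mathcal D$, equations (S7) and (S8) with $t=1$ give
$$p(P)\ge\tfrac12e^{n\alpha v(P)}\ge\tfrac12e^{nu(P)},$$
because $v(P)\ge u(P)$ and $u(P)\le0$. Homogeneity extends this to all $P\ge0$.

Let $\mathcal N$ be either $\|\cdot\|$ or $e^R\|\cdot\|_\chi$, so that $u\le\ln\mathcal N$. On $\mathbb A$ we have $1\le\|W\|_1\le C\mathcal N(W)$. The definition of $\Theta$ then gives
$$\tfrac1n\ln|p|\le(1-2\eta+\tfrac2n)\ln\mathcal N+C\eta\le\ln\mathcal N+C\eta.$$
By homogeneity and continuity, $|p|\le(e^{C\eta}\mathcal N)^n$ everywhere. This bounds both $\operatorname{Tr}Y=p(I)$ and $\mu(Y)$.

### C. Positivity

Consider the homogeneous polynomials of degree $n$ in a $d\times d$ matrix $B$, with squared norm $\int|f(B)|^2e^{-n\Phi(BB^\dagger)}dB$. Here $dB$ is the Fubini–Study probability measure on projective space. The kernel $p(AB^\dagger)$ defines a Hermitian operator on this space. We show that all its eigenvalues are positive.

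Let $f$ be an eigenfunction with eigenvalue $\lambda$. Choose $A$ with $|A|=1$ maximizing $|f(A)|e^{-n\Phi(AA^\dagger)/2}$. Then
$$\lambda=\int p(AB^\dagger)\,\frac{f(B)}{f(A)}\,e^{-n\Phi(BB^\dagger)}\,dB.\tag{S9}$$
Use the chart $B=A+E$ with $\operatorname{Tr}EA^\dagger=0$. In this chart $AB^\dagger\in\mathbb A$, and $dB$ has density proportional to $(1+|E|^2)^{-m-1}$. Equation (S8) with $t=|B|$, together with the choice of $A$, gives
$$\Theta(AB^\dagger)\Big|\frac{f(B)}{f(A)}\Big|e^{-n\Phi(BB^\dagger)}\le3(1+|E|^2)^{-\eta n/2}.\tag{S10}$$
By (S7), the term $h$ contributes at most $\Lambda n^{-m-1}$ to (S9). So does the region $|E|>n^{-2/5}$. In the remaining region, $\beta(AB^\dagger)=1$.

Put $P=AA^\dagger$ and $Z=EA^\dagger$. Then $AB^\dagger=P+Z^\dagger$ and $BB^\dagger=P+Z+Z^\dagger+EE^\dagger$. Extend the derivatives of $\Phi$ at $P$ complex multilinearly, and define
$$T(Z):=\Phi'[Z]+\tfrac12\Phi''[Z,Z],\qquad L(E):=\Phi'[EE^\dagger]+\Phi''[Z,Z^\dagger].$$
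Taylor's theorem gives
$$F(AB^\dagger)=\Phi(P)+T(Z^\dagger)+O(\Lambda|E|^3),$$
$$\Phi(BB^\dagger)=\Phi(P)+T(Z)+T(Z^\dagger)+L(E)+O(\Lambda|E|^3).$$
Note that $\Lambda n|E|^3\le\Lambda n^{-1/5}$ is small. By (S10), dropping the cubic remainders changes the integral by at most
$$\int\Lambda n|E|^3e^{-\eta n|E|^2/4}\,dE\le\Lambda n^{-m-1/2}.$$
Therefore
$$\lambda=\int_{|E|\le n^{-2/5}}\frac{f(A+E)\,e^{-nT(EA^\dagger)}}{f(A)}\,e^{-nL(E)}\,dB+O(\Lambda n^{-m-1/2}).$$

The fraction is holomorphic in $E$ and equals one at $E=0$. The real function $L$, the measure, and the domain are all invariant under $E\mapsto e^{i\theta}E$. Averaging over $\theta$ thus replaces the fraction by one. Since $L(E)\le\Lambda|E|^2$, the resulting integral is at least $n^{-m}/\Lambda$. Hence $\lambda>0$ for $n\ge\eta^{-C}$.

It follows that $p(AB^\dagger)$ is a positive semidefinite kernel. This means that $\operatorname{Tr}[YGG^\dagger]\ge0$ for every linear combination $G$ of tensor powers. Tensor powers span the permutation-invariant operators, which include the projector onto the negative eigenspace of $Y$. Thus $Y\ge0$. $\blacksquare$

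## III. A modulus of continuity

Continuity of $E_C$ is known [12]. For completeness, we prove the quantitative form that we need.

**Lemma S1.** *If $\|\rho-\rho'\|_1\le\delta$, then $|E_C(\rho)-E_C(\rho')|\le C\delta^{1/6}$.*

**Proof.** To prepare a mixture, the parties can choose its components with shared randomness and teleport the copies of $\sigma$. Hence
$$E_C((1-\eta)\rho+\eta\sigma)\le E_C(\rho)+\eta\ln d.\tag{S11}$$

We also need a reverse inequality. Let $\rho_0$ be supported on a projector $P$, let $\sigma$ be supported on $Q=I-P$, and put $\rho_1=(1-\eta)\rho_0+\eta\sigma$. We claim that
$$E_C(\rho_0)\le E_C(\rho_1)+C\eta^{1/3}.\tag{S12}$$
We may assume that $\eta$ is small. Let $\|\omega_n-\rho_1^{\otimes n}\|_1\to0$. For $T\subseteq[n]$, put $\Pi_T=Q^{\otimes T}\otimes P^{\otimes T^c}$ and $w_T=\eta^{|T|}(1-\eta)^{n-|T|}$. The sets with $|T|\le2\eta n$ have total weight at least $1/2$. Since pinching contracts the trace norm, one of them satisfies
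$$\big\|\Pi_T\omega_n\Pi_T/w_T-\sigma^{\otimes T}\otimes\rho_0^{\otimes T^c}\big\|_1\le2\|\omega_n-\rho_1^{\otimes n}\|_1.$$
For this set, $\ln(1/w_T)\le Cn\eta\ln(1/\eta)$.

By [20], the indicator of a point of $\{\pm1\}^n$ is uniformly within $\epsilon$ of a real multilinear polynomial of degree $O(\sqrt{n\ln(1/\epsilon)})$. Take $\epsilon=w_T/n$ and substitute the commuting reflections $(P-Q)_i$. For large $n$, this gives a Hermitian $G$ of degree $b\le C\eta^{2/5}n$ with $\|G-\Pi_T\|\le\epsilon$.

By Parseval's identity, the coefficients of the polynomial have absolute sum at most $2(en/b)^{b/2}$. Each reflection expands in product Weyl unitaries with absolute coefficient sum at most $d$. So $G=\sum_jc_jK_j$, where the $K_j$ are product unitaries across $A^n:B^n$ and $\sum_j|c_j|\le e^{C\eta^{1/3}n}$.

For each pair $i,j$, there are product unitaries $K,K'$ with $(K_i\omega_nK_j^\dagger)^\Gamma=K\omega_n^\Gamma K'^\dagger$. If $S$ is optimal for $\kappa(\omega_n)$, the Hermitian part of this operator lies between $\pm\frac12(KS^\Gamma K^\dagger+K'S^\Gamma K'^\dagger)$. This majorant is PPT and has trace $\kappa(\omega_n)$. Hence
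$$\kappa(G\omega_nG)\le\Big(\sum_j|c_j|\Big)^2\kappa(\omega_n).$$
Normalize $G\omega_nG$, whose trace is $w_T(1+o(1))$, and replace the copies in $T$ by $\rho_0$. The replacement multiplies $\kappa$ by at most $d^{|T|}$. The resulting state approaches $\rho_0^{\otimes n}$, which proves (S12).

Now let $\delta$ be small, and let $P$ project onto the eigenvalues of $\rho$ that exceed $\sqrt\delta$. Define states $\rho_0\propto P\rho$ and $\rho_1\propto\rho_0+2\sqrt\delta\,Q$. Then $\rho'\le\rho+\delta I\le(1+C\sqrt\delta)\rho_1$. Applying (S11), (S12), and (S11) again gives
$$E_C(\rho)\le E_C(\rho_0)+C\sqrt\delta\le E_C(\rho_1)+C\delta^{1/6}\le E_C(\rho')+C\delta^{1/6}.$$
Exchanging $\rho$ and $\rho'$ completes the proof. $\blacksquare$

## IV. Potentials determine the PPT entanglement cost

### A. From protocols to potentials

We show that (5) is feasible with $R=E_C(\rho)$. By (1), there are states $\omega_j$ on $n_j$ copies with $\bar\omega_j\to\rho$ and $\limsup_jR_j\le E_C(\rho)$, where $R_j:=\frac1{n_j}\ln\kappa(\omega_j)$. The potentials $u_j:=\frac1{n_j}\ln|p_{\omega_j}|$ satisfy
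$$u_j(W)\le\min\{\ln\|W\|,\ R_j+\ln\|W\|_\chi\},\qquad u_j(P)\ge\operatorname{Tr}[\bar\omega_j\ln P],$$
by Proposition 1 and Jensen's inequality.

Let $v_l$ be the upper semicontinuous regularization of $\sup_{j\ge l}u_j$. It is plurisubharmonic, and it inherits the two symmetries in Definition 1. If $W\prec(P,Q)$, then (S1) gives
$$2v_l(W)\le v_l(P+rI)+v_l(Q+rI)\qquad(r>0).$$
Upper semicontinuity yields (4) as $r\to0$. The decreasing limit $u=\lim_lv_l$ is therefore a potential, and it satisfies (5) with $R=E_C(\rho)$.

### B. From potentials to protocols

Let $(u,R)$ satisfy (5). Taking $W=I$ shows that $R\ge0$. We claim that
$$E_{n,\delta}(\rho)\le R+C\delta\qquad(n\ge\delta^{-C}).\tag{S13}$$
Since $E_{n,\delta}\le\ln d$, we may assume that $R\le\ln d$ and that $\delta$ is small. Take $Y$ from Proposition 2 with $\eta=\delta^3$.

Let $H$ be Hermitian with $\|H\|\le1$. The function $f(t):=\frac1n\ln p_Y(e^{tH})$ is convex, with $f(0)\le C\eta$ and $f(\delta)\ge\delta\operatorname{Tr}\rho H-1/n$. Put $G=e^{\delta H/2}$ and define the state
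$$\omega_H:=G^{\otimes n}YG^{\otimes n}/p_Y(G^2).$$
By convexity,
$$\operatorname{Tr}\bar\omega_HH=f'(\delta)\ge\operatorname{Tr}\rho H-C\delta^2.$$
Moreover, $\|GWG\|_\chi\le e^{C\delta}\|W\|_\chi$ and $p_Y(G^2)\ge e^{-n\delta}/2$. Proposition 1 then gives $\kappa(\omega_H)\le e^{n(R+C\delta)}$.

Let $\mathcal C$ be the compact convex set of average marginals of states that obey this bound on $\kappa$. By the minimax theorem,
$$\min_{\sigma\in\mathcal C}\|\rho-\sigma\|_1=\max_{\|H\|\le1}\min_{\sigma\in\mathcal C}\operatorname{Tr}(\rho-\sigma)H\le C\delta^2\le\delta.$$
This proves (S13).

### C. Proof of Theorems 1 and 2

The marginal bound (2) and Lemma S1 give $E_C(\rho)\le E_{n,\delta}(\rho)+C\delta^{1/6}$. Combine this with (S13) and let $\delta\to0$. It follows that every $R$ feasible in (5) is at least $E_C(\rho)$. By Section IV A, the value $E_C(\rho)$ is feasible, which proves Theorem 1. Using this value in (S13) proves Theorem 2. $\blacksquare$

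## V. Nonadditivity

Of the preceding results, the proof of Theorem 3 needs only Sections I A and IV A. In this section, $|X|=(X^\dagger X)^{1/2}$.

### A. Encoding a graph

Given a finite graph, let $e(s,t)=1$ if $s,t$ are adjacent and $e(s,t)=0$ otherwise. We encode matrices indexed by the vertices so that only the entries on edges are expensive. The two building blocks are of the kind used for PPT private states [21].

Let $N$ be a power of two, and let $(H_{ij})$ be a symmetric $N\times N$ Hadamard matrix with entries $\pm1$. On $\mathbb C^N\otimes\mathbb C^N$, define
$$\pi_+=\frac1N\sum_i|ii\rangle\langle ii|,\qquad U_+=\frac1{\sqrt N}\sum_{i,j}H_{ij}|ii\rangle\langle jj|,$$
$$\pi_-=\frac I{N^2},\qquad U_-=\sum_{i,j}H_{ij}|ij\rangle\langle ji|.$$
Each $U_\pm$ is a Hermitian unitary on the support of $\pi_\pm$, and
$$(U_\pm\pi_\pm)^\Gamma=N^{\pm1/2}\,U_\mp\pi_\mp.\tag{S14}$$
This operator has trace norm $N^{\pm1/2}$ and operator norm $N^{\mp1/2}\|\pi_\pm\|$.

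For each edge $\{a,b\}$, introduce three such systems. Two have type $+$ and carry the labels $\{a\}$ and $\{b\}$. The third has type $-$ and carries the label $\{a,b\}$. Count with signs those labels that contain exactly one of two vertices $s,t$. The count for these three systems is $2$ if $\{s,t\}=\{a,b\}$, and $0$ otherwise.

Let $\pi$ be the tensor product of all the states $\pi_\pm$. It is proportional to a projector. Let $U_s$ apply $U_\pm$ to each system whose label contains $s$. Define
$$\hat x:=\sum_{s,t}x_{st}\,|ss\rangle\langle tt|\otimes U_sU_t\,\pi.$$
Up to an isometry, $\hat x$ equals $x\otimes\pi$. The encoding therefore preserves positivity, trace, and trace norm. Furthermore,
$$\hat x^\Gamma=\sum_{s,t}x_{st}\,|st\rangle\langle ts|\otimes Z_{st},\qquad Z_{st}:=(U_sU_t\pi)^\Gamma.$$
By (S14) and the signed count, $|Z_{st}|$ is diagonal in the product basis, and
$$\|Z_{st}\|_1=N^{e(s,t)},\qquad\|Z_{st}\|=N^{-e(s,t)}\|\pi\|.\tag{S15}$$
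For Hermitian $x$, the operator $|\hat x^\Gamma|$ is diagonal, so it is feasible for $\kappa(\hat x)$. Thus
$$\kappa(\hat x)\le\|x\|_w:=\sum_{s,t}|x_{st}|\,N^{e(s,t)}.\tag{S16}$$
The same argument applies to a tensor product of encodings, with $e$ summed over the factors. The norm $\|\cdot\|_w$ is multiplicative on tensor products.

### B. The states

Take the Hamming graph on $[q]^K$, in which two strings are adjacent if they differ in exactly one position. Let $G$ be its adjacency matrix and $J$ the all-ones matrix. Let $\Pi_a$ project the $a$th factor of $(\mathbb C^q)^{\otimes K}$ onto the uniform vector. Then
$$\Sigma:=\sum_{a=1}^K\Pi_a=\frac{KI+G}q$$
has spectrum $\{0,1,\dots,K\}$. Define
$$r:=\frac{\Sigma}{\operatorname{Tr}\Sigma}=\frac{KI+G}{Kq^K},\qquad\Delta:=\frac J{Kq^K},\qquad x:=r-\Delta.$$
Here $r$ is a state, $\Delta\ge0$ has trace $1/K$, and $x$ vanishes on every edge.

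Fix $k$ and $\gamma\in(0,1)$. For $j=1,\dots,k$, choose integers $K_j$ and then $q_j$ so that
$$K_j^\gamma\ge8D_j,\qquad q_j\ge2K_j(K_j+1)^{1/\gamma},\qquad\text{where }D_j:=\prod_{i<j}q_i^{K_i}.\tag{S17}$$
Let $r_j$ be the corresponding matrices, and put $\rho_j:=\hat r_j$, with the same large $N$ for all $j$. From now on, $C$ may depend on $k$ and on the parameters in (S17), but not on $N$ or $n$.

### C. Each state is expensive

Drop the index $j$, and put $\lambda=K/q$ and $W=\hat G/(q\|\pi\|)$. Up to a unitary, $W$ is the direct sum of $(\Sigma-\lambda I)\otimes I$ and zero. Together with (S15), this gives
$$W\ge-\lambda I,\qquad\|W\|\le K,\qquad\|W^\Gamma\|\le1/N.$$
Since $r$ is supported where $\Sigma\ge1$,
$$\operatorname{Tr}[\hat r\ln(W+2\lambda I)]=\operatorname{Tr}[r\ln(\Sigma+\lambda I)]\ge0.$$

Let $u$ satisfy (5) for $\hat r$ with $R=E_C(\hat r)$. The function $\psi(z):=u(W+zI)$ is subharmonic, and $\psi(2\lambda)\ge0$. On the circle $|z|=1$, we have $\psi\le\ln(K+1)$. On the circle $|z|=1/N$, equation (S2) gives $\psi\le R+\ln(2/N)$.

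For large $N$, write $2\lambda=N^{-\theta}$ with $0<\theta<1$. The three-circles theorem gives
$$0\le\theta\big(R+\ln(2/N)\big)+(1-\theta)\ln(K+1).$$
(A related three-lines argument is used for distillation in [13].) By (S17), $\ln(K+1)\le\gamma\theta\ln N$. We conclude that
$$E_C(\rho_j)\ge(1-\gamma)\ln N-\ln2.\tag{S18}$$

### D. Joint preparation

Expand $r_j^{\otimes n}=(x_j+\Delta_j)^{\otimes n}$, and define
$$X_j:=\sum_{|T|\le\gamma n}\Delta_j^{\otimes T}\otimes x_j^{\otimes T^c},\qquad Y_j:=\sum_{|T|>\gamma n}\Delta_j^{\otimes T}\otimes(r_j+\Delta_j)^{\otimes T^c}.$$
Since $\pm x_j\le r_j+\Delta_j$, we have $\pm(r_j^{\otimes n}-X_j)\le Y_j$. In particular, $Y_j\ge0$ and $X_j+Y_j\ge0$. By (S17),
$$\|r_j^{\otimes n}-X_j\|_1\le\operatorname{Tr}Y_j\le(4K_j^{-\gamma})^n\le(2D_j)^{-n}.\tag{S19}$$
Because $x_j$ vanishes on edges,
$$\|X_j\|_w\le(CN^\gamma)^n,\qquad\|Y_j\|_w\le(CN)^n.\tag{S20}$$

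Set $\Omega_0=1$ and
$$\Omega_j:=\Omega_{j-1}\otimes X_j+2I\otimes Y_j,$$
where $I$ has dimension $D_j^n$. The same operator can be written as
$$\Omega_j=\Omega_{j-1}\otimes(X_j+Y_j)+(2I-\Omega_{j-1})\otimes Y_j.$$
Suppose that $\Omega_{j-1}\ge0$ and $\operatorname{Tr}\Omega_{j-1}\le2$. The second expression shows that $\Omega_j\ge0$. The first expression and (S19) show that
$$\|\Omega_j-\Omega_{j-1}\otimes r_j^{\otimes n}\|_1\le(2+2D_j^n)(2D_j)^{-n}\le4\cdot2^{-n}.$$
By induction, whenever $2^n\ge4k$, the operator $\Omega_k$ is positive and lies within $4k2^{-n}$ of $\bigotimes_jr_j^{\otimes n}$ in trace norm.

Since $\|I\|_w=D_j^n$ does not depend on $N$, equation (S20) gives
$$\|\Omega_j\|_w\le(CN^\gamma)^n\|\Omega_{j-1}\|_w+(CN)^n.$$
Hence $\|\Omega_k\|_w\le(CN^{1+k\gamma})^n$. Encode and normalize $\Omega_k$, and apply (S16) and (1). This yields
$$E_C(\rho_1\otimes\cdots\otimes\rho_k)\le(1+k\gamma)\ln N+C.\tag{S21}$$

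Finally, choose $\gamma$ with $(1+k\gamma)/(1-\gamma)<1+\varepsilon$, and then take $N$ large. Equations (S18) and (S21) give the upper bound in Theorem 3. The joint cost is at least $E_C(\rho_1)\ge1$, because discarding systems is free. $\blacksquare$
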